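# Algebraic Relations Among Sensor Gains and Uniformly Bounded State Estimation over Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy scalar sensors measure linear combinations of $d$ states that share one unstable pole, and transmit without feedback over a finite *multiple access channel* (MAC). We ask how the largest pole permitting uniformly bounded estimation errors depends on the sensor gains. Suppose that all senders can transmit simultaneously at positive zero-error rates, and that the gains have complexity one, as they do for at most $2d-1$ sensors in general position. We prove that the threshold then depends on the gains only through the integer polynomial equations that they satisfy. Conversely, every such equation among the normalized gains is detected by some MAC. Thus, for at most $2d-1$ sensors in general position, two calibrations have equal thresholds over all these channels exactly when their normalized gains satisfy the same equations. A calibration is robust to small changes over all these channels exactly when its normalized gains are algebraically independent.

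## I. Introduction

Sensor networks often monitor several units of the same kind through a shared wireless medium. A sensor may then respond to a mixture of units, with weights set by its position and calibration. In safety-critical applications, the receiver must track every unit with a bounded error under all admissible disturbances.

Zafzouf, Nair and Farokhi [1] treated this problem for three decoupled plants and two encoders. Their criterion compares a vector of topological entropies with the zero-error capacity region of the MAC. They also reduced noiseless two-sensor plants to this form, assuming distinct eigenvalues for distinct Jordan blocks and a condition on the output matrices. In their theory, it matters which modes a sensor sees, but the values of its gains do not matter.

Identical units have a repeated eigenvalue, so a sensor cannot separate them by filtering. This raises two questions. What does the channel need to know about the gains in that case? Does estimability survive a small recalibration?

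### A. MACs and the Estimation Threshold

Consider $d$ states with a common pole $\lambda>1$ and $M$ scalar sensors, whose gain vectors are the rows of a matrix $C$. For a fixed MAC, let $\lambda^*(C)$ be the supremum of the poles at which bounded errors are possible.

One might expect $\lambda^*$ to vary with geometric quantities, such as the angles between the gain vectors. Under the assumptions below, it is determined by the ideal $I(C)$ of integer polynomials that vanish at the entries of $C$. For instance, replacing $\sqrt2$ by $-\sqrt2$ throughout a matrix over $\mathbb Q(\sqrt2)$ leaves it unchanged. This cannot be shown by applying a field automorphism to the measurements, because such a map does not preserve bounded noise.

### B. Literature Overview

The role of zero-error capacity in bounded estimation was established in [2], [3]. Its extension to MACs appears in [1], [4]. Multiple sensors with separate links were studied in [5]. Recent work on control and estimation over MACs considers packet erasures [6] and Gaussian channels with feedback [7].

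Linear relations among sources are known to help in distributed coding [8], [9]. Arithmetic effects are also known for the degrees of freedom of Gaussian interference channels, which are discontinuous at rational channel gains [10] and maximal for almost all gains [11], [12]. Those results concern channel coefficients in a high-power limit. Here the channel is fixed, finite and arbitrary, and the coefficients belong to the sensors. We know of no earlier invariance or classification theorem for this problem.

We borrow several ideas. Signals indexed by monomials in the gains come from interference alignment [11]. Encoding polynomial equations in linear constraints goes back to von Staudt and was used for networks in [13]. Our analysis of such constraints resembles linearity testing [14]. Appendix A uses Furstenberg's correspondence method [15] and the complexity notion and Cauchy–Schwarz argument of [16].

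### C. Overview of Main Results

Our contributions are the following.

**(1)** For a MAC whose zero-error capacity region has nonempty interior, and gains of complexity one, we give a multi-letter formula for $\lambda^*(C)$ that involves only the abstract field generated by the gains and their position in it (Theorem 1). Moreover, if $1<\lambda<\lambda^*(C)$, the pole $\lambda$ remains estimable for every $C'$ that satisfies the equations of $C$ and one further condition $G(C')\ne0$.

**(2)** Both kinds of condition occur. Every set of normalized gains defined by integer equations $P_1=\dots=P_r=0$ and a condition $G\neq0$ is exactly the set where the threshold of some deterministic MAC exceeds a given level (Theorem 2).

For at most $2d-1$ sensors in general position, these results classify the calibrations and identify the robust ones (Corollaries 1 and 2).

### D. Structure of the Paper

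Section II gives the model. Section III proves the coding theorem. Section IV constructs the detecting channels and derives the classification, which Section V illustrates. Section VI concludes. Two technical lemmas are proved in the appendices.

### E. Notation

Logarithms are in base 2. We write $\|\cdot\|$ for the max-norm and its induced matrix norm. On $\mathbb T=\mathbb R/\mathbb Z$, $\mathbb T^d$ and $\mathbb Z_q$, it denotes the distance to zero. Compact groups carry their Haar probability measures. Multi-indices in $[0,N)^e$ are integer vectors. Shannon entropy is denoted by $H$.

## II. Preliminaries

### A. System Model

The plant and the sensors $j=1,\dots,M$ are described by
$$X(k+1)=\lambda X(k)+V(k)\in\mathbb R^d,\qquad Y^j(k)=c_j\cdot X(k)+W^j(k)\in\mathbb R .$$
The quantities $X(0)$, $V(k)$ and $W^j(k)$ are arbitrary subject to having norm at most 1. The gain matrix $C$ has nonzero rows $c_j$ and rank $d$.

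Sensor $j$ selects a symbol $S^j(k)$ from a finite alphabet $\mathcal S^j$ as a function of $k$ and $Y^j(0{:}k)$. The receiver observes
$$Q(k)=f(S^1(k),\dots,S^M(k),Z(k)),$$
where the noise $Z(k)$ is arbitrary in a fixed finite set. It forms $\hat X(k)$ from $Q(0{:}k)$. The scheme may depend on $\lambda$ and $C$. Two blocks of input tuples are *confusable* if some output block can result from both.

**Definition 1 (Threshold).** The pole $\lambda>1$ is *estimable* if some scheme keeps $\|X(k)-\hat X(k)\|$ bounded over all times and all realizations. The supremum of the estimable poles is $\lambda^*(C)$, with $\lambda^*(C)=1$ if there are none.

By scaling, the sizes of the noise bounds are immaterial. Hence $\lambda^*$ is unchanged by a change of state basis or a nonzero rescaling of a row of $C$.

**Definition 2 (Nondegeneracy).** The MAC is *nondegenerate* if some zero-error code, of length $n_0$ say, carries one private bit from every sender.

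Equivalently, the zero-error capacity region has nonempty interior, as the sufficient condition of [1] requires. Bits sent with this code are called *tags*.

### B. Gain Matrices

**Definition 3 (Complexity One [16]).** The matrix $C$ has *complexity one* if, for each $j$, the other rows can be split into two sets, neither of which has $c_j$ in its span.

The rows are in *general position* if any $d$ of them are independent. General position and $M\le2d-1$ imply complexity one, since both sets can be given at most $d-1$ elements.

For $d\ge2$ and $M\ge d+2$, a change of basis and row scalings bring any matrix in general position to the *normal form* $C(\alpha)$:
$$c_i=\mathbf e_i\ \ (i\le d),\qquad c_{d+1}=(1,\dots,1),\qquad c_j=(1,a_{j2},\dots,a_{jd})\ \ (j\ge d+2).$$
We call $\alpha=(a_{ji})$ the *normalized gains*, and write $I(\alpha)$ for their ideal of integer polynomial relations.

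### C. Block Codes

**Definition 4.** An $(n,\Lambda)$-*code* for $C$ consists of maps $F_j:\mathbb R\to(\mathcal S^j)^n$ and numbers $a,\eta>0$ with the following property. The blocks $(F_j(y_j))_j$ and $(F_j(y_j'))_j$ are not confusable whenever
$$\|y-Cx\|\le\eta,\qquad\|y'-Cx'\|\le\eta,\qquad a\le\|x-x'\|\le a\Lambda .$$

**Lemma 1.** *If an $(n,\Lambda)$-code exists and $1<\lambda^n<\Lambda$, then $\lambda$ is estimable.*

*Proof.* Rescaling the arguments multiplies $a$ and $\eta$ by any desired factor. We may therefore assume $\eta\ge1$ and $\lambda^na+2\sum_{i<n}\lambda^i\le a\Lambda$. Sensor $j$ starts sending $F_j(Y^j(kn))$ at time $kn$.

Suppose that the values of $X(kn)$ compatible with earlier outputs form a set of diameter at most $a\Lambda$, as they do for $k=0$. Receiving the block reduces this diameter to at most $a$. The hypothesis then holds for $X((k+1)n)$. At every time, the decoder outputs any compatible state. ∎

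## III. An Algebraic Characterization of the Threshold

### A. Torus Codes

Let $\mathbb F\subset\mathbb R$ be the field generated by the entries of $C$, regarded as a discrete additive group. Let $\Gamma=\operatorname{Hom}(\mathbb F,\mathbb T)$ be its compact dual, with pairing $\langle m,v\rangle$. The field acts on $\Gamma$ by $\langle m,\beta v\rangle=\langle m\beta,v\rangle$.

For $u\in\Gamma^d$, put $c_j\cdot u=\sum_ic_{ji}u_i$ and $\langle m,u\rangle=(\langle m,u_i\rangle)_i$. If $u$ is Haar distributed, so is $c_j\cdot u$.

A *chart* consists of a transcendence basis $T=(T_1,\dots,T_e)$ of $\mathbb F$, possibly empty, and an element $\gamma$ with $\mathbb F=\mathbb Q(T,\gamma)$. We require the monic minimal polynomial of $\gamma$, of degree $g$, to have coefficients in $\mathbb Z[T]$. Charts exist by the primitive element theorem. The monomials $T^l\gamma^h$ with $0\le h<g$ form a $\mathbb Z$-basis of $\mathbb Z[T,\gamma]$.

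For an integer $N\ge2$, define
$$\mathcal M_N=\{T^l\gamma^h:\ l\in[0,N)^e,\ 0\le h<g\},\qquad B=|\mathcal M_N|\log N,$$
$$\mathcal D=\{v\in\Gamma:\ \|\langle m,v\rangle\|\le1/N\text{ for all }m\in\mathcal M_N\}.$$

**Definition 5 (Torus Code).** An *$\varepsilon$-torus code* of length $n$ and rate $B/n$ consists of:

- a chart and an integer $N$ with $\log N\ge1/\varepsilon$;
- Borel maps $\Phi_j:\Gamma\to(\mathcal S^j)^n$;
- a Borel set $\mathcal G\subset\Gamma^d$ of measure at least $1-2^{-B/\varepsilon}$.

Writing $\Phi(u)=(\Phi_j(c_j\cdot u))_j$, we require $u-u'\in\mathcal D^d$ whenever $u,u'\in\mathcal G$ and $\Phi(u),\Phi(u')$ are confusable.

Let $R(C)$ be the supremum of the numbers $R$ for which $\varepsilon$-torus codes of rate at least $R$ exist for every $\varepsilon>0$. Put $R(C)=0$ if there are none. This definition makes no use of the embedding of $\mathbb F$ in $\mathbb R$.

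**Theorem 1.**

*i) If the MAC is nondegenerate and $C$ has complexity one, then $\log\lambda^*(C)=R(C)$.*

*ii) For any MAC and any $C$, let $0<\log\lambda<R(C)$. There is an integer polynomial $G$ with $G(C)\ne0$ such that $\lambda$ is estimable for every real matrix $C'$ satisfying*
$$I(C)\subseteq I(C'),\qquad G(C')\ne0 .$$

Taking $C'=C$ in ii) gives $\log\lambda^*(C)\ge R(C)$. It remains to prove the reverse inequality, which is the converse, and ii), which is the achievability.

### B. Proof of Theorem 1

#### 1) Converse

Suppose that a scheme has errors at most $D>0$ at the pole $\lambda$. Fix a large $n$ and put
$$a=2D\lambda^{1-n},\qquad\eta=\lambda^{-n}/2,\qquad\Lambda=\frac1{2a\|C\|}.$$
Then $\log\Lambda=n\log\lambda-O(1)$.

A *codebook* of sensor $j$ is a map $[0,1)\to(\mathcal S^j)^n$ that is constant on each of $\lceil2\lambda^n\rceil$ equal subintervals. There are finitely many codebooks. A tuple $(\chi_j)$ is *good at* $s\in[0,1)^M$ if $(\chi_j(r_j))_j$ and $(\chi_j(r_j'))_j$ are not confusable whenever $r,r'\in[0,1)^M$ and, for some $t\in\mathbb R^d$,
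$$\|r-s\|<\eta,\qquad\|r'-s-Ct\|<\eta,\qquad\|t\|>a .$$

Let $E\subset\mathbb R$ be a countable $\mathbb F$-vector space containing 1. Put $\hat E=\operatorname{Hom}(E,\mathbb T)$, with $\mathbb F$ acting as before. For real $t$, define $\iota(t)\in\hat E$ by $\langle\xi,\iota(t)\rangle=\xi t$. A *phase* is a map $s(y)=\langle1,y\rangle+\theta$ with $\theta$ constant, read in $[0,1)$. The associated *base point* of $y$ is $y-\iota(s(y))$.

**Lemma 2.** *There are such a space $E$, phases $s_j$, and Borel assignments of codebooks $y\mapsto\chi_j^y$ on $\hat E$, each depending only on the base point for $s_j$, with the following property. For almost every $z\in\hat E^d$, the tuple $(\chi_j^{c_j\cdot z})_j$ is good at $(s_j(c_j\cdot z))_j$.*

*Proof.* See Appendix A. This is the only use of complexity one. ∎

These codebooks detect real displacements. The next lemma converts differences in $\Gamma^d$ into such displacements. A *test* is a pair $(m,\nu)\in\mathbb F\times\mathbb Z_{\ge1}$, of *cost* $1+\log\nu$. A point $v\in\Gamma^d$ passes it if $\|\langle m,v\rangle\|\le1/\nu$.

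**Lemma 3.** *Let $\mathcal W\subset\mathbb F$ be finite, $a,\delta>0$ and $\Lambda\ge8$. There is a chart such that, for all large $N$, one can find $\beta_1,\dots,\beta_L\in\mathbb F$ and tests of total cost at most $\delta L$ with these properties.*

- $(\log\Lambda-3)L\le B\le L\log\Lambda$.
- *If $v\in\Gamma^d\setminus\mathcal D^d$ passes all the tests, there are $\ell$ and $t\in\mathbb R^d$ with $a<\|t\|\le a\Lambda$ and*
$$\|\langle\beta_\ell w,v\rangle-wt\|\le\delta\qquad\text{for all }w\in\mathcal W .$$

*Proof.* See Appendix B. ∎

We now fix $\varepsilon>0$ and construct an $\varepsilon$-torus code.

*a) Local constancy of the codebooks.* Let $A\ge1$ bits suffice to name any codebook. Choose $p>0$ with $2Mp^{1/A}\le\Lambda^{-1/\varepsilon}$.

For each $j$, choose a compact subset of each level set of $y\mapsto\chi_j^y$ in the space of base points. Do this so that the set $U_j$ of points whose base points lie in these subsets has measure at least $1-p$. Finitely many characters separate these disjoint compact sets by a positive margin. Hence there are a finite set $\Xi\subset E$ containing 1, and $0<\delta<\min\{\eta,1/4\}$, with the following property. If $|t|\le1/2$ and
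$$|s_j(y')-s_j(y)|<\tfrac14,\qquad\|\langle\xi,y'-y\rangle-\xi t\|\le\delta\quad(\xi\in\Xi),\tag{1}$$
then
$$|s_j(y')-s_j(y)-t|\le\delta,\qquad\text{and }\ \chi_j^y=\chi_j^{y'}\text{ if }y,y'\in U_j .\tag{2}$$
The first assertion follows by taking $\xi=1$. It implies that the two base points differ by at most $(1+|\xi|)\delta$ at each $\xi\in\Xi$, which gives the second for small $\delta$.

*b) Encoding.* Choose an $\mathbb F$-linear map $\rho:E\to\mathbb F$ with $|\rho(\xi)-\xi|\le\delta$ on $\Xi$. To do so, send a basis of the span of $\Xi$ to nearby rationals and extend linearly. Its dual $\rho^*:\Gamma\to\hat E$ commutes with the action of $\mathbb F$.

Apply Lemma 3 to $\mathcal W=\{\rho(\xi)c_{ji}:\xi\in\Xi,\ j\le M,\ i\le d\}$, with $\log N\ge1/\varepsilon$ and with $\delta$ replaced by
$$\min\Big\{\frac{\delta}{2d},\ \frac1{d(1+\log M)}\Big\}.$$
Choose independent Haar points $z_1,\dots,z_L\in\hat E^d$. From $c_j\cdot u$, sensor $j$ computes
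$$y_{j\ell}=c_j\cdot\big(z_\ell+\rho^*(\beta_\ell u)\big).$$
In block $\ell$, it sends the value of the codebook $\chi_j^{y_{j\ell}}$ at $s_j(y_{j\ell})$. It also sends the following tags.

- The numbers $\lfloor4s_j(y_{j\ell})\rfloor$, using $2L$ bits.
- A flag for each $\ell$ with $y_{j\ell}\notin U_j$, using $L$ bits.
- The names of its first $\lfloor L/A\rfloor$ flagged codebooks, using at most $L$ bits.
- For each test $(m,\nu)$ and each $i\le d$, the arc containing $\langle m\kappa_{ij},c_j\cdot u\rangle$ in a partition of $\mathbb T$ into $M\nu$ equal arcs. Here $(\kappa_{ij})$ is a left inverse of $C$ over $\mathbb F$. This uses at most $L$ bits.

The total length is $(n+5n_0)L$.

*c) The good set.* Let $\mathcal G$ consist of the $u$ for which the codebook tuple is good at the phase vector in every block, and no sensor raises more than $L/A$ flags.

For fixed $u$, the points $z_\ell+\rho^*(\beta_\ell u)$ are independent and Haar distributed. By Lemma 2,
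$$\Pr(u\notin\mathcal G)\le M2^Lp^{L/A}\le\Lambda^{-L/\varepsilon}\le2^{-B/\varepsilon}.$$
By Fubini's theorem, we can fix the $z_\ell$ so that $\mathcal G$ has the required measure.

*d) Decoding.* Let $u,u'\in\mathcal G$ give confusable inputs. All their tags agree. Since $u_i=\sum_j\kappa_{ij}(c_j\cdot u)$, the difference $v=u'-u$ passes every test.

Suppose that $v\notin\mathcal D^d$, and take $\ell,t$ from Lemma 3. Then $|c_j\cdot t|\le1/2$. For $\xi\in\Xi$, the quantity
$$\langle\xi,y'_{j\ell}-y_{j\ell}\rangle=\sum_i\langle\beta_\ell\rho(\xi)c_{ji},v_i\rangle$$
is within $\delta/2$ of $\rho(\xi)\,c_j\cdot t$, and hence within $\delta$ of $\xi\,c_j\cdot t$. The phase tags agree, so (1) holds with $c_j\cdot t$ in place of $t$.

Each sensor uses the same codebook in block $\ell$ for $u$ and $u'$. This follows from (2) if the block is unflagged, and from the transmitted name otherwise. Also by (2), the phase vectors satisfy $\|s'-s-Ct\|<\eta$. Goodness shows that the inputs in block $\ell$ are not confusable, a contradiction.

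We have built an $\varepsilon$-torus code of rate at least $(\log\Lambda-3)/(n+5n_0)$. This bound is independent of $\varepsilon$ and tends to $\log\lambda$ as $n\to\infty$. Thus $R(C)\ge\log\lambda$.

#### 2) Achievability

Take an $\varepsilon$-torus code with $\varepsilon$ so small that
$$(1-(4d+12)\varepsilon)B/n>\log\lambda .\tag{3}$$
Put $p=2^{-B/\varepsilon}$, and note that $B\ge\log N\ge1/\varepsilon$.

*a) Reduction to finitely many phases.* For each $j$, choose compact subsets of the level sets of $\Phi_j$, of total measure at least $1-p/M$. Separating them by characters gives a finite set $\mathcal M'\supseteq\mathcal M_N$, a number $0<\delta\le1/N$, maps $\Phi_j'$ on $\mathbb T^{\mathcal M'}$, and a set $\mathcal G'\subseteq\mathcal G$ of measure at least $1-2p$, such that
$$\Phi'_j(y)=\Phi_j(c_j\cdot u)\quad\text{if }u\in\mathcal G'\text{ and }\|y_m-\langle m,c_j\cdot u\rangle\|\le\delta\text{ for all }m\in\mathcal M'.\tag{4}$$

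*b) Removal of the exceptional set.* For a large integer $K$, let $\beta_1,\dots,\beta_L$ be the $L=K^{e+1}$ elements
$$T^{Nl}N^k,\qquad l\in[0,K)^e,\quad0\le k<K .$$
Given shifts $u^\ell\in\Gamma^d$, let sensor $j$ apply $\Phi_j'$ in block $\ell$ to the phases
$$\langle m,c_j\cdot(\beta_\ell u+u^\ell)\rangle,\qquad m\in\mathcal M'.\tag{5}$$
We allow an error of at most $\delta/2$ in each phase.

Choose a nonzero $b\in\mathbb Z[T]$ such that $bm$ and $bmc_{ji}$ lie in $\mathbb Z[T,\gamma]$ for all $m\in\mathcal M'$. Each $\beta_\ell m$ and each $\beta_\ell mc_{ji}$ is an integer combination of elements $T^l\gamma^h/b$ with $l\in[0,NK+O(1))^e$. The absolute values of its coefficients sum to $O(N^K)$. The implied constants do not depend on $K$.

Quantizing the phases at these elements gives a finite set $\mathcal N\subset\Gamma^d$ with the following property. Every $u$ has a representative $\bar u\in\mathcal N$ such that
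$$\|\langle\beta_\ell m,u-\bar u\rangle\|\le\delta/2,\qquad\|\langle\beta_\ell m,c_j\cdot(u-\bar u)\rangle\|\le\delta/2$$
for all $\ell$, $j$ and $m\in\mathcal M'$. For large $K$,
$$\log|\mathcal N|\le dg\,(NK+O(1))^e\,(K\log N+O(1))\le2dBL .$$

Put $\varepsilon_1=(2d+3)\varepsilon$, and choose the shifts independently at random. The probability that some $\bar u\in\mathcal N$ has $\beta_\ell\bar u+u^\ell\notin\mathcal G'$ for more than $\varepsilon_1L$ indices is at most
$$2^{2dBL}\,2^L(2p)^{\varepsilon_1L}\le(4\cdot2^{-3B})^L<1 .$$
Fix shifts for which this does not happen.

For $r=2,3$, let $\mathcal D_r$ be the set of $v\in\Gamma$ such that, for all but at most $2\varepsilon_1L$ indices $\ell$,
$$\|\langle\beta_\ell m,v\rangle\|\le r/N\qquad\text{for all }m\in\mathcal M_N .$$
Now let $u,u'$ be *any* two points with confusable inputs. In all but $2\varepsilon_1L$ blocks, both shifted representatives lie in $\mathcal G'$. In those blocks, (4) and Definition 5 give $\beta_\ell(\bar u-\bar u')\in\mathcal D^d$. Therefore
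$$u-u'\in(\mathcal D_2)^d .\tag{6}$$

For Haar distributed $v$, the phases $\langle T^l\gamma^h,v\rangle$ are independent and uniform, and so are their base-$N$ digits. A condition $\|N^ky\|\le3/N$ almost surely confines digit $k+1$ of $y$ to six values. Different pairs $(\ell,m)$ concern different digits. Thus $\mathcal D_3$ has measure at most
$$\varpi=2^L(6/N)^{|\mathcal M_N|(1-2\varepsilon_1)L},\qquad\text{and}\qquad-\log\varpi\ge(1-(4d+10)\varepsilon)BL .\tag{7}$$

*c) Specialization to real gains.* The set $\mathcal D_3$ is closed. By regularity and the Stone–Weierstrass theorem, there is a trigonometric polynomial $\Psi\ge0$ on $\Gamma$ with $\Psi\ge1$ on $\mathcal D_3$ and mean at most $2\varpi$.

Write each $\beta_\ell m$, $m\in\mathcal M'$, and each nonzero frequency of $\Psi$ as a ratio of integer polynomials evaluated at $C$. Let $G$ be the product of all the denominators and of the numerators of those frequencies. Then $G(C)\ne0$.

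If $I(C)\subseteq I(C')$ and $G(C')\ne0$, the substitution $C\mapsto C'$ defines a ring homomorphism
$$\psi:\mathbb Z[C,1/G(C)]\to\mathbb R .$$
It sends no nonzero frequency of $\Psi$ to zero.

For real $s$, choose $v(s)\in\Gamma$ with $\langle m,v(s)\rangle=\psi(m)s$ on this ring. Such an extension to $\mathbb F$ exists because $\mathbb T$ is divisible, and only its values on the ring will be used.

For $\theta\in[0,1]$ and a state $x$, put $u=(v(\theta x_i))_i$. Then
$$\langle\beta_\ell m,c_j\cdot u\rangle=\theta\,\psi(\beta_\ell m)\,c_j'\cdot x\pmod 1 .$$
Choose $\eta>0$ with $\eta|\psi(\beta_\ell m)|\le\delta/2$ for all $\ell$ and $m\in\mathcal M'$. Sensor $j$ can then compute (5) to the required accuracy from any measurement within $\eta$ of $c'_j\cdot x$.

*d) Codebook generation.* As $s\to\infty$, the average of $\Psi(v(\theta s))$ over $\theta\in[0,1]$ tends to the mean of $\Psi$. Hence there is $a>0$ such that, for uniform $\theta$,
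$$\Pr\big(v(\theta s)\in\mathcal D_3\big)\le3\varpi\qquad(s\ge a).$$
Choose $\theta_1,\dots,\theta_J$ independently, and put $\Lambda=(4\varpi)^{-J}$. Take an $\eta$-net of $[a,a\Lambda]$ with at most $a\Lambda/\eta+1$ points. For large $J$,
$$(a\Lambda/\eta+1)(3\varpi)^J<1 .$$
So we can fix the $\theta_k$ such that every net point $s$ has $v(\theta_ks)\notin\mathcal D_3$ for some $k$. It follows that every $s$ with $a\le|s|\le a\Lambda$ has $v(\theta_ks)\notin\mathcal D_2$ for some $k$.

Concatenate the $J$ resulting encodings. By (6), applied to a largest coordinate of $x-x'$, this is an $(nLJ,\Lambda)$-code for $C'$. By (3) and (7),
$$\frac{\log\Lambda}{nLJ}=\frac{-\log\varpi-2}{nL}\ge(1-(4d+12)\varepsilon)\frac Bn>\log\lambda .$$
Lemma 1 completes the proof. ∎

## IV. Classification of Sensor Gains

### A. Main Results

We now show that channels detect both kinds of condition in Theorem 1 ii). The next theorem does not assume complexity one.

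**Theorem 2.** *Let $d\ge2$ and $M\ge d+2$. For integer polynomials $P_1,\dots,P_r,G$ in the normalized gains, put*
$$\mathcal A=\{\alpha:\ P_1(\alpha)=\dots=P_r(\alpha)=0,\ G(\alpha)\ne0\}.$$
*There are $K,\kappa>0$ such that, for each integer $q>K$, some deterministic nondegenerate MAC satisfies*
$$\lambda^*(C(\alpha))\ge q/K\quad(\alpha\in\mathcal A),\qquad\lambda^*(C(\alpha))\le Kq^{1-\kappa}\quad(\alpha\notin\mathcal A).$$

*Proof.* See Section IV-B. ∎

**Corollary 1 (Classification).** *If $C$ has complexity one and $I(C)=I(C')$, then $\lambda^*(C)=\lambda^*(C')$ over every nondegenerate MAC.*

*If $d+2\le M\le2d-1$, two normal forms $C(\alpha)$ and $C(\alpha')$ in general position have equal thresholds over all nondegenerate MACs if and only if $I(\alpha)=I(\alpha')$.*

*Proof.* If $I(C)=I(C')$, the same minors vanish, so $C'$ also has complexity one. Moreover, $G(C)\ne0$ implies $G(C')\ne0$. Theorem 1 gives both inequalities between the thresholds.

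If a polynomial vanishes at exactly one of $\alpha,\alpha'$, Theorem 2 with large $q$ separates them. ∎

**Corollary 2 (Robustness).** *Let $d+2\le M\le2d-1$.*

*i) For each nondegenerate MAC, $\lambda^*(C(\alpha))$ takes one value $\lambda_{\rm gen}$ at all $\alpha$ with algebraically independent entries, and hence almost everywhere. For $1<\lambda<\lambda_{\rm gen}$, the gains at which $\lambda$ is not estimable lie in a proper algebraic set.*

*ii) Let $C(\alpha)$ be in general position. The threshold is lower semicontinuous at $\alpha$ for every nondegenerate MAC if and only if the entries of $\alpha$ are algebraically independent over $\mathbb Q$.*

*Proof.* Algebraically independent gains are in general position and have $I(\alpha)=0$. Corollary 1 gives the common value. For such $\alpha$, the inclusion $I(C(\alpha))\subseteq I(C(\alpha'))$ holds for all $\alpha'$. Theorem 1 then gives estimability on the open set where $G\ne0$, which contains $\alpha$. This proves i) and the sufficiency in ii).

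If $P(\alpha)=0$ for a nonzero integer polynomial $P$, apply Theorem 2 with $P_1=P$, $G=1$ and large $q$. Points with $P\ne0$ accumulate at $\alpha$, so lower semicontinuity fails. ∎

**Remark.** Robustness here concerns the threshold. The scheme is redesigned for the new gains, which are known exactly.

### B. Proof of Theorem 2

#### 1) The Channel

Let $\mathcal U$ be the set of monomials in the variables $a_{ji}$ of degree at most $D_1$, where $D_1\ge1$ bounds the degrees of the given polynomials. Interpret $a_{j1}$ and $a_{d+1,i}$ as the constant monomial 1. For $j>d$, let
$$\mathcal U_j=\{m:\ a_{ji}m\in\mathcal U\text{ for all }i\}.$$
For $j\le d$, put $\mathcal U_j=\mathcal U$.

Sender $j$ inputs symbols $s_{j,m}\in\mathbb Z_q$ for $m\in\mathcal U_j$, and one further bit. For $P=\sum p_mm$ and $i\le d$, write $s_i[P]=\sum p_ms_{i,m}$. Let $K_0$ be twice the sum of $d+1$ and the absolute values of all coefficients of $P_1,\dots,P_r,G$. The channel checks that
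$$\Big\|s_{j,m}-\sum_{i\le d}s_{i,a_{ji}m}\Big\|\le K_0\quad(j>d,\ m\in\mathcal U_j),\qquad\|s_1[P_l]\|\le K_0\quad(l\le r).\tag{8}$$
It outputs $(s_i[G])_{i\le d}$ if all checks pass, and an erasure otherwise. It always outputs the $M$ extra bits, so it is nondegenerate.

#### 2) Sufficiency

For $\alpha\in\mathcal A$, let
$$s_{j,m}=\lfloor m(\alpha)y_j/G(\alpha)\rfloor\bmod q .$$
If $\|y-C(\alpha)x\|$ is small enough, each symbol is within 2 of $m(\alpha)\,c_j\cdot x/G(\alpha)$ modulo $q$. All checks then pass, and $s_i[G]$ is within $K_0$ of $x_i$ modulo $q$.

States at distance between $3K_0$ and $q/2$ therefore give different outputs. This is a $(1,q/(6K_0))$-code, and Lemma 1 applies.

#### 3) Necessity

Let $\alpha\notin\mathcal A$, and suppose that a scheme has errors at most $D$. Set $V=0$, and let $X=X(0)$ be uniform on $[0,1]^d$. Choose the measurement noise so that each measurement is rounded down to an integer. Every input symbol is then a step function of the corresponding $c_j\cdot X$.

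The outputs $Q(0{:}n-1)$ confine $X$ to a cube of side $2D\lambda^{1-n}$. Hence
$$H(Q(0{:}n-1))\ge dn\log\lambda-O(1).\tag{9}$$

Fix a time $k$, and denote the input symbols by $f_{j,m}(c_j\cdot X)$. Let $\varepsilon>0$ be a constant chosen below. If the erasure probability exceeds $\varepsilon$, then
$$H(Q(k))\le M+1+(1-\varepsilon)d\log q .\tag{10}$$

Suppose instead that it is at most $\varepsilon$. Write $U\approx U'$ if $\Pr(\|U-U'\|>K_1)\le K_1\varepsilon$. Here $K_1\ge1$ depends only on $d$, $M$ and the polynomials, and is enlarged a bounded number of times.

Put $\Delta_hf(x)=f(x+h)-f(x)$. We take $h,h'$ so small, in terms of $\alpha$ and $\varepsilon$, that all shifts below have size at most $\varepsilon$. Such a shift of one coordinate changes the law of $X$ by at most $\varepsilon$ in total variation.

For $j>d$ and $i\ge2$, sensor $j$ sees the same value at $X+a_{ji}h\mathbf e_1$ and $X+h\mathbf e_i$. Subtracting its checks at these two points gives
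$$\Delta_{a_{ji}h}f_{1,m}(X_1)\approx\Delta_hf_{i,a_{ji}m}(X_i).\tag{11}$$
For $j=d+1$, this reads $\Delta_hf_{1,m}(X_1)\approx\Delta_hf_{i,m}(X_i)$. Combining it with (11) and inducting on the degree yields
$$\Delta_hf_{1,m}(X_1)\approx\Delta_{m(\alpha)h}f(X_1),\qquad f=f_{1,1}.$$
The case $j=d+1$ also gives
$$\Delta_{h'}f(X_1+h)\approx\Delta_{h'}f_{2,1}(X_2)\approx\Delta_{h'}f(X_1).$$
Thus $\Delta_{h+h'}f(X_1)\approx\Delta_hf(X_1)+\Delta_{h'}f(X_1)$. For each of the given polynomials $P$, we obtain
$$\Delta_hf_1[P](X_1)\approx\Delta_{P(\alpha)h}f(X_1).\tag{12}$$

We claim that $\Delta_hf_1[G](X_1)\approx0$ for all small $h$. If $G(\alpha)=0$, this is (12). Otherwise, some $P_l(\alpha)\ne0$. Its check in (8), together with (12), gives $\Delta_tf(X_1)\approx0$ for all small $t$. Applying (12) to $G$ proves the claim.

The claim holds for $|h|\le1/J$, where the integer $J$ does not depend on $k$. Let $\Theta=\lfloor JX_1\rfloor$, and let $X_1'$ be a conditionally independent copy of $X_1$ given $\Theta$. The pair $(X_1,X_1'-X_1)$ has density at most $J$ on $[0,1]\times[-1/J,1/J]$. Therefore
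$$\Pr\big(\|f_1[G](X_1')-f_1[G](X_1)\|>K_1\big)\le2K_1\varepsilon .$$
Conditioning on $X_1'$, as in Fano's inequality, gives
$$H(f_1[G](X_1)\mid\Theta)\le1+\log(2K_1+1)+2K_1\varepsilon\log q .$$
With $\varepsilon=1/(4K_1)$, it follows that
$$H(Q(k)\mid\Theta)\le(d-\tfrac12)\log q+O(1),\tag{13}$$
where the constant is independent of $\alpha$, $q$ and $k$.

At every time, either (10) or (13) holds. Also $H(Q(0{:}n-1))\le\log J+\sum_kH(Q(k)\mid\Theta)$. Comparing with (9) and letting $n\to\infty$ gives $\lambda\le Kq^{1-\kappa}$ with $\kappa=\min\{\varepsilon,1/(2d)\}$. ∎

## V. Example: Five Sensors on Three States

Let the sensors measure
$$X_1,\qquad X_2,\qquad X_3,\qquad X_1+X_2+X_3,\qquad X_1+aX_2+bX_3 .$$
They are in general position when $a,b\notin\{0,1\}$ and $a\ne b$. For all these gains, any set of $k$ sensors observes a subspace of dimension $\min\{k,3\}$. The topological entropy visible to a set of sensors therefore does not depend on $(a,b)$.

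Corollary 1 and Theorem 2 give the following comparisons over nondegenerate MACs.

| $(a,b)$ | $(a',b')$ | Thresholds |
|---|---|---|
| $(\sqrt2,3)$ | $(-\sqrt2,3)$ | equal for every MAC |
| $(2,\pi)$ | $(2,\mathrm e)$ | equal for every MAC |
| $(\pi,\pi^2)$ | $(\mathrm e,\mathrm e^2)$ | equal for every MAC |
| $(2,3)$ | $(2,3+10^{-100})$ | either can exceed the other by an arbitrarily large factor, depending on the MAC |

For the last row, apply Theorem 2 once with $P_1=b-3$ and $G=1$, and once with no equations and $G=b-3$.

## VI. Conclusion

For identical modes, scalar sensors of complexity one and a nondegenerate MAC, the estimation threshold is determined by the polynomial relations among the gains. Every relation among the normalized gains matters for some channel. This contrasts with the decoupled setting of [1], where the values of the gains play no role.

Several questions remain open.

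- Four pairwise non-proportional sensors on two states do not have complexity one. Theorem 1 ii) and Theorem 2 cover them, but we do not know whether their threshold is invariant under conjugation of the gains.
- Vector measurements and general system matrices are not treated here.
- Our proofs give no useful bounds on the exceptional polynomial $G$, the delay or the size of the estimation error.

## Appendix A: Proof of Lemma 2

*1) Codebooks from the scheme.* Fix a time $k$. For $m\in\mathbb Z$ and $r\in[0,1)$, let $\bar r$ be the left endpoint of the subinterval containing $r$. Define $\chi_j^{k,m}(r)$ as the block that encoder $j$ emits at times $k,\dots,k+n-1$ when its measurement at time $i$ is
$$\lambda^{i-k}(m+\tfrac12)\quad(i<k),\qquad\lambda^{i-k}(m+\bar r)\quad(k\le i<k+n).$$

Let $\|x\|\le\lambda^k/2$, and write $Cx=m+s$ with $m\in\mathbb Z^M$ and $s\in[0,1)^M$. We claim that $(\chi_j^{k,m_j})_j$ is good at $s$ when $k$ is large.

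Take $r,r',t$ as in the definition of goodness. Then $\|Ct\|\le2$, so $\|x+t\|\le\lambda^k$ for large $k$. The trajectories $\lambda^{i-k}x$ and $\lambda^{i-k}(x+t)$ are therefore admissible with $V=0$. The measurements specified by $r$ and $r'$, respectively, have errors at most $\frac12+\eta\le1$ before time $k$, and at most $2\eta\lambda^{n-1}\le1$ afterwards.

The two sets of measurements coincide before time $k$. Confusable blocks would thus allow identical outputs through time $k+n-1$. At that time the states are more than $\lambda^{n-1}a=2D$ apart, which is impossible. This proves the claim.

*2) A stationary limit.* Let $\Omega_j$ be the suspension of the shift on two-sided sequences of codebooks of sensor $j$. A point consists of a phase $s_j\in[0,1)$ and a sequence, whose entry at index zero we call $\chi_j$. The flow increases the phase and shifts the sequence whenever the phase passes an integer. This is a continuous flow on a compact metrizable space.

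Let $x\in\mathbb R^d$ act on $\Omega=\prod_j\Omega_j$ by the map $\tau_x$ that runs flow $j$ for time $c_j\cdot x$. Let $\omega^k$ have zero phases and the sequences $(\chi_j^{k,m})_m$. Consider the law of $\tau_x\omega^k$ for $x$ uniform in $\|x\|\le\lambda^k/2$. Any weak limit of these laws as $k\to\infty$ is invariant.

The set where $s\in(0,1)^M$ and $(\chi_j)$ is not good at $s$ is open, because the defining inequalities are strict. By step 1, it has limit measure zero. Each phase is uniform under any invariant measure. Hence some ergodic component $\mu$ makes $(\chi_j)$ good at $s$ almost surely.

Let $\Sigma\subset\mathbb R^d$ be the countable group of eigenvalues of this action. We use its Kronecker factor [17]. This is a Haar distributed map $z:\Omega\to\operatorname{Hom}(\Sigma,\mathbb T)$ whose characters are the eigenfunctions, so that
$$\langle\xi,z(\tau_x\omega)\rangle=\langle\xi,z(\omega)\rangle+\xi\cdot x .$$
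By ergodicity, $s_j=\langle c_j,z\rangle+\theta_j$ for a constant $\theta_j$.

*3) Conditional independence.* Put $N_j=\{x:c_j\cdot x=0\}$. Let $f_j$ be real $N_j$-invariant functions bounded by 1. We claim that
$$\int\prod_jf_j\,d\mu=\int\prod_j\mathbb E(f_j\mid z)\,d\mu .\tag{14}$$
Conditional expectation given $z$ preserves $N_j$-invariance. It thus suffices to show that the left side vanishes when one factor $f=f_j$ has $\mathbb E(f\mid z)=0$.

By complexity one, the other factors can be grouped as $g_1g_2$, where $g_i$ is invariant along a vector $x_i$ with $c_j\cdot x_i=1$. Average along $x_1$ and apply Cauchy–Schwarz. For every $L>0$,
$$\Big|\int fg_1g_2\,d\mu\Big|^2\le\frac1L\int_{-L}^{L}\Big|\int(f\,\tau_{tx_1}f)(g_2\,\tau_{tx_1}g_2)\,d\mu\Big|\,dt .$$
The second bracket is invariant along $x_2$, so the first may be replaced by its ergodic average along $x_2$. That average is invariant under $N_j+\mathbb Rx_2=\mathbb R^d$. It therefore equals the constant $\int f\,\tau_{tx_1}f\,d\mu$.

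The spectral measure of $f$ has no atoms and is supported on the line $\mathbb Rc_j$. By Wiener's lemma, the averages of $|\int f\,\tau_{tx_1}f\,d\mu|$ tend to zero. This proves (14).

*4) Selection of codebooks.* By (14), the codebooks $\chi_1,\dots,\chi_M$ are conditionally independent given $z$. Order the codebooks of each sensor. Let $\bar\chi_j(z)$ be the first one with positive conditional probability. The selected tuple has positive conditional probability, so it is good at $s$ almost surely.

The function $\bar\chi_j$ is $N_j$-invariant. By Fourier expansion, it depends almost everywhere only on the restriction of $z$ to $\Sigma\cap\mathbb Rc_j$. Moreover, for each $x$, it is almost surely unchanged by $\tau_x$ on the event $s_j+c_j\cdot x\in[0,1)$. Indeed, $\chi_j$ has this property, and the event depends only on $z$.

Let $E$ be the $\mathbb F$-span of 1 and all coordinates of the elements of $\Sigma$. Restriction maps $\hat E^d$ onto $\operatorname{Hom}(\Sigma,\mathbb T)$ and preserves Haar measure. If $\xi c_j\in\Sigma$, then $\xi\in E$ and $\langle\xi c_j,z\rangle=\langle\xi,c_j\cdot z\rangle$. Hence $\bar\chi_j$ lifts to a function of $y=c_j\cdot z\in\hat E$, with phase $s_j(y)=\langle1,y\rangle+\theta_j$.

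In the coordinates (base point, phase), Haar measure on $\hat E$ is a product measure. The invariance just noted and Fubini's theorem show that $\bar\chi_j$ agrees almost everywhere with a Borel function of the base point. ∎

## Appendix B: Proof of Lemma 3

We use two classical facts.

- *Hilbert's irreducibility theorem, with approximation* [18, Ch. 9]. If $\phi(T,\cdot)$ is irreducible over $\mathbb Q(T)$, the points $\bar T\in\mathbb Q^e$ at which it stays irreducible over $\mathbb Q$ are dense in $\mathbb R^e$.
- *Dirichlet's unit theorem for orders* [19, Ch. I]. The logarithmic embedding of the units of an order in a number field is a full lattice in the trace-zero hyperplane.

*1) Choice of chart.* Start with any chart, and let $\phi(T,\cdot)$ be the minimal polynomial of $\gamma$. Write the elements of $\mathcal W$ as integer polynomials in $(T,\gamma)$ over a common denominator in $\mathbb Z[T]$.

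The root $\gamma$ is simple. By the implicit function theorem and Hilbert's theorem, there is a real point $(\bar T,\bar\gamma)$ near $(T,\gamma)$ with $\bar T$ rational, $\phi(\bar T,\cdot)$ irreducible and $\phi(\bar T,\bar\gamma)=0$. We choose it so close that the denominator is nonzero there and the values $\bar w$ satisfy
$$|w-\bar w|\le\frac{\delta}{2a\Lambda}\qquad(w\in\mathcal W).\tag{15}$$
If $e=0$, simply take $\bar\gamma=\gamma$.

Replace $T$ by $r(T-\bar T)$ and $\gamma$ by $r'\gamma$ for suitable positive integers $r,r'$. This gives a chart with $\bar T=0$. Reduction modulo $T$ maps $\mathbb Z[T,\gamma]$ onto the order $\mathfrak o=\mathbb Z[\bar\gamma]\subset\mathbb R$, of degree $g$. There is $b\in\mathbb Z[T]$ with $b\mathcal W\subset\mathbb Z[T,\gamma]$ and $\bar b=b(0)\ne0$.

For $\zeta=\sum_{h<g}\zeta_h\bar\gamma^h\in\mathfrak o$, put $[\zeta]_l=T^l\sum_h\zeta_h\gamma^h$. Let $\operatorname{ht}(\zeta)$ be the largest modulus of a conjugate of $\zeta$. The coefficients $\zeta_h$ are $O(\operatorname{ht}(\zeta))$. Thus, for a fixed $D_1$ and all $w\in\mathcal W$,
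$$[\zeta]_l\,bw=[\zeta\bar b\bar w]_l+\sum_{0\ne l'\in[0,D_1]^e}\ \sum_{h<g}n_{l',h}\,T^{l+l'}\gamma^h,\tag{16}$$
with integers $n_{l',h}=O(\operatorname{ht}(\zeta))$.

*2) Order of processing.* Let $c\in(0,1)$ be a small constant chosen below. Call an index $l$ *settled* if
$$\|\langle T^l\gamma^h,v\rangle\|\le c/N\qquad(0\le h<g).$$
Settle the indices in $[0,N+D_1)^e\setminus[0,N)^e$ directly by tests. Their total cost is $O(N^{e-1}\log N)$, and is zero if $e=0$.

Process $[0,N)^e$ in decreasing order of coordinate sum. When $l$ is reached, all indices $l+l'$ in (16) are settled. We specify multipliers and tests, independently of $v$, that either produce the displacement $t$ required by the lemma or settle $l$. If every index is settled, then $v\in\mathcal D^d$.

*3) Isolating the real direction.* By Dirichlet's theorem, there is a unit $\upsilon\in\mathfrak o$ with $|\upsilon|\asymp N^{1-g}$ whose other conjugates have modulus $\asymp N$. Use $g$ tests to ensure
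$$\|\langle[\upsilon\bar\gamma^h]_l,v\rangle\|\le c\qquad(0\le h<g).$$
Lift these phases to their smallest real representatives. By linearity, for every $\zeta\in\mathfrak o$,
$$\langle[\upsilon\zeta]_l,v\rangle=\sum_\sigma\sigma(\zeta)z_\sigma\pmod{\mathbb Z^d},\qquad\|z_\sigma\|\le K_1c,\tag{17}$$
where $\sigma$ runs over the complex embeddings of $\mathfrak o$. The vector $z=z_{\rm id}$ is real.

The order is a lattice in its Minkowski space. So for every real $s$, some $\zeta_s\in\mathfrak o$ has $|\zeta_s-s|\le K_2$ and all other conjugates of modulus at most $K_2$.

For $2K_2\le s\le N^g$, we have $\operatorname{ht}(\upsilon\zeta_s)=O(N)$ and $s/2\le\zeta_s\le3s/2$. Put
$$\beta=b\,[\upsilon\zeta_s]_l,\qquad t=\bar b\,\zeta_sz .$$
Equations (16) and (17) give
$$\langle\beta w,v\rangle=\bar wt+O(c)\pmod{\mathbb Z^d}.$$
The error comes from the other embeddings and from the settled indices. Its implied constant is independent of $c$ and $N$. By (15), for small $c$,
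$$\|t\|\le a\Lambda\quad\Longrightarrow\quad\|\langle\beta w,v\rangle-wt\|\le\delta\quad(w\in\mathcal W).\tag{18}$$

*4) Refinement.* Put
$$r_k=K_1c\,(4/\Lambda)^k,\qquad s_k=\frac{a\Lambda}{2|\bar b|r_k}.$$
Fix $c$ small enough for (18) and for $s_0\ge2K_2$. Use the multiplier associated with each $s_k\le N^g$. The number of these multipliers is
$$L_0=\frac{g\log N}{\log(\Lambda/4)}+O(1).$$

Initially $\|z\|\le r_0$. If $\|z\|\le r_k$, the displacement for $s_k$ satisfies $\|t\|\le a\Lambda$. If also $\|t\|>a$, then (18) gives the conclusion of the lemma. Otherwise,
$$\|z\|\le\frac{2a}{|\bar b|s_k}=r_{k+1}.$$
If no multiplier gives the conclusion, we end with $\|z\|\le r_{L_0}=O(N^{-g})$.

Apply (17) with $\zeta=\upsilon^{-1}\bar\gamma^h$. The identity embedding contributes $O(N^{g-1}N^{-g})$, and each other embedding contributes $O(1/N)$. Hence
$$\|\langle T^l\gamma^h,v\rangle\|\le K_3/N$$
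for a constant $K_3$. For large $N$, the $g$ further tests
$$\big(\lfloor N/(4K_3)\rfloor\,T^l\gamma^h,\ \lceil8K_3/c\rceil\big),\qquad0\le h<g,$$
improve this bound to $c/N$. The index $l$ is then settled.

*5) Counting.* There are $L=N^eL_0$ multipliers, and $B/L\to\log\Lambda-2$ as $N\to\infty$. The tests cost $O(1)$ for each index in $[0,N)^e$, in addition to the boundary cost in step 2. Their total cost is therefore $o(L)$. All assertions of the lemma hold for large $N$. ∎

## References

[1] G. Zafzouf, G. N. Nair and F. Farokhi, "Uniformly bounded state estimation over multiple access channels," arXiv:2002.03294.

[2] A. S. Matveev and A. V. Savkin, "Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels," *Int. J. Control*, vol. 80, 2007.

[3] G. N. Nair, "A nonstochastic information theory for communication and state estimation," *IEEE Trans. Autom. Control*, vol. 58, 2013.

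[4] G. Zafzouf, G. N. Nair and J. S. Evans, "Zero-error capacity of multiple access channels via nonstochastic information," arXiv:1910.12328.

[5] A. S. Matveev and A. V. Savkin, "Multirate stabilization of linear multiple sensor systems via limited capacity communication channels," *SIAM J. Control Optim.*, vol. 44, 2005.

[6] T. Soleymani and D. Gündüz, "State estimation over broadcast and multi-access channels in an unreliable regime," arXiv:2308.16085.

[7] "Sensor redundancy expands the regulation region over a Gaussian feedback MAC," arXiv:2612.48239.

[8] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[9] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[10] R. Etkin and E. Ordentlich, "On the degrees-of-freedom of the K-user Gaussian interference channel," arXiv:0901.1695.

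[11] A. S. Motahari, S. Oveis Gharan, M.-A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," arXiv:0908.2282.

[12] Y. Wu, S. Shamai and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[13] R. Dougherty, C. Freiling and K. Zeger, "Linear network codes and systems of polynomial equations," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[14] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[15] H. Furstenberg, "Ergodic behavior of diagonal measures and a theorem of Szemerédi on arithmetic progressions," *J. Analyse Math.*, vol. 31, 1977.

[16] B. Green and T. Tao, "Linear equations in primes," *Ann. of Math.*, vol. 171, 2010.

[17] G. W. Mackey, "Ergodic transformation groups with a pure point spectrum," *Illinois J. Math.*, vol. 8, 1964.

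[18] S. Lang, *Fundamentals of Diophantine Geometry*. Springer, 1983.

[19] J. Neukirch, *Algebraic Number Theory*. Springer, 1999.
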